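# A Direct Proof of Corrected Synchronization Conditions for Networks with Nonlinear Delayed Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical linear systems with heterogeneous, sector-bounded, delayed diffusive couplings are studied on a connected undirected graph with nonnegative weights. Plotnikov (2022) deduced a frequency-domain synchronization theorem for such networks from the circle criterion for time-delay systems. Here a short self-contained proof is given, based on one completed square, the Cauchy–Schwarz inequality and Plancherel's theorem. The printed statement needs two corrections, and a counterexample is given for each. For vector couplings, one matrix product must be reversed. Also, the stated delay bound $T$ is valid when each node has one delay on all its inputs, but can fail for link-dependent delays. For those, the same proof gives an explicit smaller bound. The accompanying theorem on neural mass model populations is proved in full, with link-dependent delays and any finite delay bound.

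## 1. Introduction

Whether coupled systems settle on a common motion is a basic question about physical, biological and engineered networks (Arenas et al., 2008). Signals between nodes arrive late, and the answer can depend on these delays (Steur et al., 2012; Proskurnikov, 2013).

For linear nodes with sector-bounded couplings, Plotnikov and Fradkov (2021) obtained frequency-domain synchronization conditions. Plotnikov (2022, Theorem 2) extended them to time-varying delays. Theorem 3 of that paper applies the result to the neural mass model (NMM) of Jansen and Rit (1995). The proof passes to the coordinates of Panteley and Loría (2017) and then invokes the circle criterion of Churilova (1995), as generalized by Bryntseva and Fradkov (2019). That criterion carries all the analysis. General routes to such criteria use either a homotopy (Megretski and Rantzer, 1997) or a storage function supplied by the Kalman–Yakubovich–Popov lemma (Gannot, 2019; Scholl, 2026).

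The proof below needs no stability criterion, homotopy or storage function. At an arbitrary instant the coupling is replaced by a stabilizing linear one, and a single integral is estimated from both sides.

The tools are classical. Truncation combined with Plancherel's theorem goes back to Popov (1961). Continuing a solution by a stable one is the idea of minimal stability, due to Popov and Yakubovich (see Gannot, 2019, Sec. 2.3). The scalar delay estimate is standard (Kao and Lincoln, 2004; Fridman and Shaked, 2006). The quadratic form is read off from Churilova's frequency condition, as quoted in Plotnikov (2022).

Read literally, Theorem 2 of Plotnikov (2022) is false, for two reasons.

- Its model has a delay $\tau_{ik}$ on each link, while the circle criterion allows only one delay per nonlinearity. The theorem is proved here with the full bound $T$ when $\tau_{ik}=\tau_i$, which is the case that the criterion covers. For arbitrary $\tau_{ik}$ it is proved with a bound $\kappa T$, where $\kappa\le1$ is explicit and cannot be dropped.
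- One product in its frequency condition is in the wrong order. This has no effect for scalar couplings.

The NMM theorem needs no correction, and its restriction on the size of the delays is superfluous.

Section 2 describes the model and the assumptions. Section 3 contains the proofs, Sec. 4 the counterexamples, and Sec. 5 a summary. All comments on Plotnikov (2022) refer to its arXiv version.

**Notation.** The symbols $^{\mathsf T}$, $^*$ and $\otimes$ denote the transpose, the conjugate transpose and the Kronecker product. Further, $j^2=-1$, $\operatorname{Re}M=(M+M^*)/2$, and $|x|_D^2=x^*Dx$. The Euclidean norm is $|\cdot|$, and the norm of $L^2(0,\infty)$ is $\|\cdot\|$. A hat denotes the unitary Fourier transform of a function extended by zero to $t<0$.

## 2. Preliminaries

### 2.1 Synchronization

Consider $N\ge2$ nodes

$$
\dot x_i=Ax_i+E\varphi_i(\sigma_i),\qquad y_i=E^{\mathsf T}x_i,\qquad E=\begin{bmatrix}I_m\\0\end{bmatrix}\in\mathbb R^{n\times m},\tag{1}
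$$

coupled by

$$
\sigma_i(t)=\sum_{k=1}^N\gamma_{ik}\big[y_i(t-\tau_{ik}(t))-y_k(t-\tau_{ik}(t))\big].\tag{2}
$$

The maps $\varphi_i:\mathbb R^m\to\mathbb R^m$ are continuous and act componentwise. The delays are measurable, nonnegative and bounded. As usual, $\gamma_{ik}\ge0$ and $\gamma_{ii}=0$. Solutions have continuous initial functions and are locally absolutely continuous afterwards. The sector bounds below exclude escape in finite time.

The network is *asymptotically synchronized* if $x_i(t)-x_k(t)\to0$ for all $i,k$ and every solution.

Let the graph be connected and undirected. Its Laplace matrix $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The largest diagonal entry $\rho=\max_i\sum_k\gamma_{ik}$ satisfies $\rho\le\lambda_N\le2\rho$.

Stack the vectors $x_i,y_i,\sigma_i,\varphi_i(\sigma_i)$ into $x,y,\sigma,u$. Let the columns of $U$ form an orthonormal basis of the orthogonal complement of $(1,\dots,1)^{\mathsf T}$, so that $LUU^{\mathsf T}=L$. Synchronization means that $\xi=(U^{\mathsf T}\otimes I_n)x$ tends to zero. With $B=U^{\mathsf T}\otimes E$ and $C=LU\otimes E^{\mathsf T}$,

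$$
\dot\xi=(I_{N-1}\otimes A)\xi+Bu,\qquad \eta:=C\xi=(L\otimes I_m)y.\tag{3}
$$

Thus $\eta$ is the value that $\sigma$ would have without delays. The transfer function of (3) from $u$ to $\eta$ is $-W(p)$, where

$$
W(p)=L\otimes\big[E^{\mathsf T}(A-pI_n)^{-1}E\big].
$$

### 2.2 Frequency-Domain Condition

Fix $T\ge0$ and real diagonal $mN\times mN$ matrices $\mu_1\le\mu_2$ and $\nu>0$. Define the diagonal matrices

$$
\begin{aligned}
D&=I-4\nu\mu_1\mu_2, & P&=\nu\mu_1\mu_2D,\\
S&=\nu(\mu_1+\mu_2)D, & R&=\nu-\nu^2(\mu_1+\mu_2)^2.
\end{aligned}
$$

Writing $W=W(j\omega)$, put

$$
\Pi(\omega)=R+\operatorname{Re}[SW]+W^*\Big(P-\frac{T^2\omega^2}{4}D\Big)W.\tag{4}
$$

The assumptions are as follows.

- **(A1)** Each scalar nonlinearity $f$ satisfies $a\le f(s)/s\le b$ for $s\ne0$, where $a,b$ are the corresponding entries of $\mu_1,\mu_2$.
- **(A2)** The graph is connected and undirected.
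- **(A3)** For some diagonal $\mu_0$ with $\mu_1\le\mu_0\le\mu_2$, the matrix $\Psi=I_{N-1}\otimes A+B\mu_0C$ is Hurwitz.
- **(A4)** $D>0$, and there is $\varepsilon>0$ such that $\Pi(\omega)\ge\varepsilon(I+W^*W)$ for all $\omega\ge0$ with $\det(j\omega I-A)\ne0$.

By complex conjugation, (A4) extends to negative $\omega$.

Assumptions (A1)–(A3) are those of Plotnikov (2022), since another choice of basis replaces $\Psi$ by a similar matrix. In place of the frequency inequality in (A4), that paper requires

$$
\lim_{\omega\to\infty}\Pi(\omega)>0,\qquad |\Delta(j\omega)|^2\,\Pi(\omega)>0\quad(\omega\ge0),\tag{5}
$$

where $\Delta(p)=\det(pI-A)^{N-1}$ and limits are taken at zeros of $\Delta$.

Conditions (5) imply the inequality in (A4). For large $\omega$ this holds because $W\to0$. On the remaining compact interval, $|\Delta|^2\Pi$ and $|\Delta|^2(I+W^*W)$ are matrix polynomials in $\omega$. The first is uniformly positive definite and the second is bounded.

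The printed version of (4) has $\operatorname{Re}[WS]$ in place of $\operatorname{Re}[SW]$. The two versions coincide if $S$ is a multiple of $I$. If $m=1$, then $W$ is a scalar multiple of $L$, so the two versions are transposes of each other and give the same conditions (5). For $m\ge2$ the order matters (Subsec. 4.2).

### 2.3 Neural Mass Model

A network of NMM populations has the form

$$
\dot y_i=-2\alpha y_i-\alpha^2z_i+\alpha\beta f_i(\sigma_i),\qquad \dot z_i=y_i,\tag{6}
$$

with inputs (2) and sigmoids

$$
f_i(s)=\frac{g_i}{1+e^{k_{0i}-s}}-\frac{g_i}{1+e^{k_{0i}}}.
$$

Here $z_i$ is the post-synaptic potential, and $\alpha,\beta,g_i>0$. Since $f_i(0)=0$ and $0<f_i'\le g_i/4$, one has $|f_i(s)|\le g_{\max}|s|/4$, where $g_{\max}=\max_ig_i$.

## 3. Main Result

### 3.1 Synchronization in the General Case

Assume (A1)–(A4). Let $d_{\min}$ and $d_{\max}$ be the extreme diagonal entries of $D$, and set

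$$
\kappa=\sqrt{\frac{\lambda_2\,d_{\min}}{2\rho\,d_{\max}}}\le1.\tag{7}
$$

Suppose that one of the following holds for all $i,k,t$:

- **(a)** $\tau_{ik}(t)=\tau_i(t)\in[0,T]$;
- **(b)** $\tau_{ik}(t)\in[0,\kappa T]$.

Fix a solution, and shift time so that (1), (2) hold for $t\ge-T$. With $v=u-\mu_0\eta$, equation (3) becomes

$$
\dot\xi=\Psi\xi+Bv.\tag{8}
$$

It suffices to prove $v\in L^2(0,\infty)$. Indeed, since $\Psi$ is Hurwitz, this gives $\xi,\dot\xi\in L^2$, and hence $\xi\to0$.

**Step 1: a completed square.** Put

$$
Q(u,\eta)=u^*Ru-\operatorname{Re}(u^*S\eta)+\eta^*P\eta.
$$

Expanding both sides shows that, for all real vectors $u,\sigma,\eta$,

$$
Q(u,\eta)+\tfrac14\big|\sigma-D\eta-2\nu(\mu_1+\mu_2)u\big|^2
=(u-\mu_1\sigma)^{\mathsf T}\nu(u-\mu_2\sigma)+\tfrac14|\sigma-\eta|_D^2 .
$$

The first term on the right is nonpositive when $(\sigma,u)$ lies in the sectors. Apply this to the solution, and then to the choice $\sigma=\eta$, $u=\mu_0\eta$:

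$$
Q(u,\eta)\le\tfrac14|\sigma-\eta|_D^2\ \text{ along the solution},\qquad
Q(\mu_0\eta,\eta)\le0\ \text{ for every real }\eta.\tag{9}
$$

**Step 2: the delays.** For every $\theta>0$,

$$
\int_0^\theta|\sigma-\eta|_D^2\,dt\le T^2\int_{-T}^\theta|\dot\eta|_D^2\,dt.\tag{10}
$$

In case (a), $\sigma_i(t)=\eta_i(t-\tau_i(t))$. The Cauchy–Schwarz inequality gives $|\sigma(t)-\eta(t)|_D^2\le T\int_{t-T}^t|\dot\eta|_D^2\,ds$, and integration in $t$ gives (10).

In case (b), put $h=\kappa T$. The same inequality gives

$$
|\sigma_i(t)-\eta_i(t)|^2=\Big|\sum_k\gamma_{ik}\int_{t-\tau_{ik}(t)}^t(\dot y_i-\dot y_k)\,ds\Big|^2
\le\rho h\int_{t-h}^t\sum_k\gamma_{ik}|\dot y_i-\dot y_k|^2ds .
$$

Since $\lambda_2L\le L^2$,

$$
\sum_{i,k}\gamma_{ik}|\dot y_i-\dot y_k|^2=2\dot y^{\mathsf T}(L\otimes I_m)\dot y\le\frac{2}{\lambda_2}|\dot\eta|^2 .
$$

Hence $|\sigma(t)-\eta(t)|_D^2\le\kappa^{-2}h\int_{t-h}^t|\dot\eta|_D^2\,ds$, and integration again gives (10).

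**Step 3: switching off $v$.** Fix $\theta>0$. Let $v_\theta$ equal $v$ on $[0,\theta]$ and zero afterwards. Let $\xi_\theta$ solve (8) with input $v_\theta$ and initial value $\xi(0)$, and put

$$
\eta_\theta=C\xi_\theta,\qquad u_\theta=v_\theta+\mu_0\eta_\theta,\qquad Z=(u_\theta,\eta_\theta,\dot\eta_\theta).
$$

On $[0,\theta]$ these are the original signals. After $\theta$ they decay exponentially, and $u_\theta=\mu_0\eta_\theta$. On triples of $L^2$ functions, consider the bounded quadratic form

$$
J(u,\eta,\zeta)=\int_0^\infty\Big[Q(u,\eta)-\frac{T^2}{4}|\zeta|_D^2\Big]dt .
$$

By (9) and (10),

$$
J(Z)\le c_0:=\frac{T^2}{4}\int_{-T}^0|\dot\eta|_D^2\,dt.\tag{11}
$$

For a lower bound, write $Z=Z_0+Z_1$. Here $Z_0\in L^2$ is the response of (8) to $\xi(0)$ with zero input, so it does not depend on $\theta$. The term $Z_1=(\tilde u,\tilde\eta,\dot{\tilde\eta})$ is the response to $v_\theta$ from the zero state. Since $\Psi$ is Hurwitz, $\|Z_1\|\le c_1\|v_\theta\|$. All constants here and below are independent of $\theta$.

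The signals $\tilde u,\tilde\eta$ are the input and output of (3) along an $L^2$ trajectory that starts at zero. Therefore the Fourier transform of $Z_1$ is $(\hat{\tilde u},-W\hat{\tilde u},-j\omega W\hat{\tilde u})$ for almost all $\omega$. Plancherel's theorem, (A4) and $v_\theta=\tilde u-\mu_0\tilde\eta$ give

$$
J(Z_1)=\int_{\mathbb R}\hat{\tilde u}^*\,\Pi\,\hat{\tilde u}\,d\omega
\ge\varepsilon\big(\|\tilde u\|^2+\|\tilde\eta\|^2\big)\ge\varepsilon_1\|v_\theta\|^2
$$

for some $\varepsilon_1>0$. As $J$ is bounded and $Z_0$ is fixed, $|J(Z)-J(Z_1)|\le c_2(1+\|v_\theta\|)$. Together with (11), this yields

$$
\varepsilon_1\|v_\theta\|^2\le c_0+c_2(1+\|v_\theta\|).
$$

So $\|v_\theta\|$ is bounded uniformly in $\theta$, that is, $v\in L^2$. This proves the main theorem.

**Theorem 1.** *Let (A1)–(A4) hold, with $\Pi$ defined by (4). For (A4) it is enough that $D>0$ and (5) hold. Then the network (1), (2) is asymptotically synchronized in each of the following cases:*

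*(a) $\tau_{ik}(t)=\tau_i(t)\in[0,T]$ for all $i,k,t$;*

*(b) $\tau_{ik}(t)\in[0,\kappa T]$ for all $i,k,t$, where $\kappa$ is given by (7).*

### 3.2 Synchronization of Neural Mass Model Populations

For the network (6), the standard small-gain argument in the supremum norm (Desoer and Vidyasagar, 1975) makes frequency analysis unnecessary. Let $\tau_{ik}(t)\in[0,T]$ for any finite $T$, and suppose that

$$
q:=\beta g_{\max}\rho/e<1 .
$$

Variation of constants gives

$$
y_i(t)=y_i^0(t)+\alpha\beta\int_0^tK(t-s)f_i(\sigma_i(s))\,ds,\qquad K(t)=\frac{d}{dt}\big(te^{-\alpha t}\big),
$$

where the free motion $y_i^0$ tends to zero. The function $te^{-\alpha t}$ rises from $0$ to $1/(e\alpha)$ and then decreases to $0$. Hence $\int_0^\infty|K|\,dt=2/(e\alpha)$.

Put $Y=\max_i|y_i|$. By (2), $|\sigma_i(s)|\le2\rho\max_{[s-T,s]}Y$, so

$$
Y(t)\le\max_i|y_i^0(t)|+\int_0^t\frac{\alpha\beta g_{\max}\rho}{2}\,|K(t-s)|\max_{[s-T,s]}Y\,ds.\tag{12}
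$$

The kernel in (12) has total integral $q$. Therefore $M(t)=\max_{[-T,t]}Y$ satisfies $M(t)\le c+qM(t)$ for a constant $c$, and $Y$ is bounded. Taking upper limits in (12) gives $\limsup Y\le q\limsup Y$, so $Y\to0$. Then $\sigma_i\to0$, and $z_i\to0$ because the linear part of (6) is Hurwitz. This proves the following result.

**Theorem 2.** *Let $\alpha,\beta,g_i>0$, $\gamma_{ik}\ge0$ and $\beta g_{\max}\rho<e$. Then, for arbitrary bounded delays $\tau_{ik}(t)$, every solution of (6), (2) tends to zero. In particular, the network is asymptotically synchronized.*

Theorem 3 of Plotnikov (2022) assumes $\beta g_{\max}\lambda_N<2$ and $T<4/(\alpha\beta g_{\max}\lambda_N)$. Since $\rho\le\lambda_N$, it follows from Theorem 2, and its second assumption is not needed.

Figure 2 of that paper reports desynchronization for $T=10$ and $\beta g_{\max}\lambda_N\approx1.39$. By Theorem 2, this cannot persist in (6), (2) with nonnegative weights. The weights used in that simulation are not listed.

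## 4. Counterexamples

### 4.1 Link-Dependent Delays

Take a ring of $N\ge38$ nodes with $\gamma_{i,i\pm1}=1/4$, indices modulo $N$. The eigenvalues of $L$ are $\sin^2(\pi k/N)\in[0,1]$. Let $m=1$, $n=2$, $\varphi_i(s)=-s$, and

$$
\vartheta=\frac{2\pi}{N},\qquad a=\lambda_2\cos\vartheta,\qquad b=1+\lambda_2\sin\vartheta,\qquad
A=\begin{bmatrix}-a&-b\\1&0\end{bmatrix},
$$

where $\lambda_2=\sin^2(\vartheta/2)$. Then $a>0$ and $1<b<2$.

Choose $\mu_0=\mu_1=\mu_2=-I$, $\nu=I/8$ and $T=1/3$, so that $D=I/2$. The polynomial $p^2+(a+\lambda)p+b$ is Hurwitz for every $\lambda\ge0$. Hence $A$ and $\Psi$ are Hurwitz, and (A1)–(A3) hold. Next,

$$
16\,\Pi=(I-W)^*(I-W)-\tfrac29\omega^2W^*W,\qquad W(p)=-\frac{pL}{p^2+ap+b}.
$$

On the $\lambda$-eigenspace of $L$, the matrix $16\,\Pi$ acts as

$$
\frac{r_\lambda-\frac29\lambda^2\omega^4}{r_0},\qquad r_\lambda=(b-\omega^2)^2+(a+\lambda)^2\omega^2\ge r_0>0 .
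$$

One has $r_\lambda\ge\lambda^2\omega^4/4$: use the second summand if $\omega^2\le4$, and the first otherwise. So $\Pi\ge I/144$, and (5) holds for either order of the product.

Now set $\tau_{i,i-1}=0$ and $\tau_{i,i+1}=2\vartheta<T$. With $\psi_i=t+i\vartheta$, consider $x_i=(\cos\psi_i,\sin\psi_i)^{\mathsf T}$. Then

$$
\sigma_i=\tfrac14\big[\cos(\psi_i-2\vartheta)-2\cos(\psi_i-\vartheta)+\cos\psi_i\big]=-\lambda_2\cos(\psi_i-\vartheta).
$$

It follows that $-a\cos\psi_i-b\sin\psi_i-\sigma_i=-\sin\psi_i$. This rotating wave therefore solves (1), (2). It does not synchronize, although all the printed hypotheses hold.

Here $\kappa=\sin(\pi/N)$, and the wave occurs with delay $(12\pi/N)T$. On these rings, the bound in Theorem 1(b) thus has the right order in $N$.

### 4.2 Order of the Matrix Product

Let $N=m=n=2$, $\gamma_{12}=1/2$, $T=0$, $\varphi_i(\sigma_i)=\sigma_i$, and, for $\delta>0$,

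$$
A=\begin{bmatrix}-2&\delta\\1/\delta&-2\end{bmatrix},\qquad
\mu_1=I_2\otimes\operatorname{diag}\{-1,0\},\qquad \mu_2=I_4,\qquad \mu_0=0 .
$$

The eigenvalues of $\Psi=A$ are $-1$ and $-3$, so (A1)–(A3) hold. The difference $x_1-x_2$ obeys a linear equation with the singular matrix $A+I$. Hence the network does not synchronize.

Take $\nu=\nu_0I$, form (4) with $\operatorname{Re}[WS]$, and divide by $\nu_0$. As $\nu_0\to0$, the result converges uniformly in $\omega$. The limit is $I_2$ on the block corresponding to $\lambda_1=0$. On the block corresponding to $\lambda_2=1$ it is

$$
I_2-w^*\operatorname{diag}\{1,0\}\,w+\operatorname{Re}\big[w\operatorname{diag}\{0,1\}\big],\qquad w=(A-j\omega I)^{-1}.
$$

This matrix does not involve $w_{21}$. Since $|w_{11}|=|w_{22}|\le2/3$ and $|w_{12}|\le\delta/3$, it equals

$$
\operatorname{diag}\{1-|w_{11}|^2,\ 1+\operatorname{Re}w_{22}\}+O(\delta)\ \ge\ \big(\tfrac13-O(\delta)\big)I_2
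$$

uniformly in $\omega$. Choose $\delta$ small, and then $\nu_0$ small. Then $D>0$, and (5) holds for the printed matrix. So the printed order cannot be kept for vector couplings, even without delays.

## 5. Conclusion

The frequency-domain synchronization conditions of Plotnikov (2022), with one matrix product reversed, have been derived from a completed square, a delay estimate and Plancherel's theorem. They guarantee synchronization for node-dependent delays up to $T$ and for link-dependent delays up to $\kappa T$. Explicit examples show that the printed statement fails without either correction. For NMM populations with nonnegative weights and $\beta g_{\max}\rho<e$, synchronization holds for all bounded delays.
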